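\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amsfonts, amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\hat\theta}
\newcommand{\tth}{\tilde\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\title{The Jackknife for\\ $U$-Quantile-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1958, J.~Tukey proposed to obtain confidence intervals by deleting one
observation at a time. His method works for non-degenerate $U$-statistics and
fails for sample quantiles. We study it for $U$-quantile-statistics with an
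arbitrary kernel, under the usual density and non-degeneracy conditions for
asymptotic normality. The jackknife variance is shown to be consistent if and
only if two kernel values with one common argument are rarely almost tied near the
quantile. Under additional regularity and a non-lattice condition, we find the
limit laws of the jackknife variance and of the bias-corrected estimator, both
with and without such ties. For smooth kernels of degree two the variance
estimate is consistent, but the bias correction adds noise of the same order as
the estimation error. For the Hodges-Lehmann estimator and a symmetric Lipschitz
density it exactly doubles the asymptotic variance, and Tukey's $95\%$ interval
has limiting coverage $83.4\%$.
\end{abstract}

\section{Introduction}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ random elements of a measurable space
$\mathcal S$, and let $h\colon\mathcal S^m\to\R$ be measurable and symmetric.
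Hoeffding's $U$-statistic \cite{hoeffding} is the mean of the values
\begin{equation}\label{eq:values}
 h(\xi_{i_1},\dots,\xi_{i_m}),\qquad 1\le i_1<\dots<i_m\le n .
\end{equation}
Write $F$ for their common distribution function and $F_n$ for their empirical
distribution function. For $0<p<1$, the $U$-quantile-statistic
$\hth_n=\inf\{t: F_n(t)\ge p\}$ estimates $\theta=\inf\{t:F(t)\ge p\}$. The
Hodges-Lehmann estimator, the Theil-Sen slope and the median interpoint distance
are of this form. Asymptotic normality of $\hth_n$ is treated by Serfling
\cite{serfling} and, in the present setting, by Mayer \cite{mayer}.

The limiting variance involves the unknown density of $F$. The jackknife of
Quenouille \cite{quenouille} and Tukey \cite{tukey} offers an estimate without
any smoothing parameter. Let $\hth_{(i)}$ be the estimator computed without
$\xi_i$, let $\hth_{(\cdot)}$ be the mean of these $n$ numbers, and put
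\begin{displaymath}
 v_n=(n-1)\sum_{i=1}^n\big(\hth_{(i)}-\hth_{(\cdot)}\big)^2,\qquad
 \tth_n=n\hth_n-(n-1)\hth_{(\cdot)} .
\end{displaymath}
Then $v_n/n$ is the jackknife variance, $\tth_n$ is the bias-corrected
estimator, and Tukey's interval treats $n^{1/2}(\tth_n-\theta)/v_n^{1/2}$ as
asymptotically standard normal.

Arvesen \cite{arvesen} justified this for non-degenerate $U$-statistics; see
Juergens \cite{juergens} for recent results on variance estimation with growing
degree. For ordinary quantiles, the case $m=1$, $v_n$ is inconsistent, see Efron
\cite{efron} and Martin \cite{martin}. One may then delete many observations
(Shao and Wu \cite{shaowu}) or use the bootstrap, which Helmers et al.\
\cite{helmers} justified for $U$-quantiles. However, Schucany and Sheather
\cite{schucany} gave sufficient conditions for consistency of $v_n$ for
$R$-estimators, including the Hodges-Lehmann estimator. So both kinds of
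behavior occur among $U$-quantiles. The Bahadur representations of Choudhury and
Serfling \cite{choudhury} and Arcones \cite{arcones} do not separate them,
because deleting an observation moves $\hth_n$ by an amount of order $1/n$, and
their remainder terms are not smaller than that.

In this article we show that the behavior is governed by ties among the values
(\ref{eq:values}). Under the standard conditions for asymptotic normality, near
ties between values with one common argument are the only obstruction to
consistency of $v_n$. Under further smoothness and a non-lattice condition, ties
between values with two common arguments decide whether $\tth_n$ has the same
limit law as $\hth_n$. For $m=2$ the latter ties are unavoidable, and Tukey's
interval fails although its length is right. The proofs describe $F_n$ on the
scale $1/n$ around the random point $\hth_n$.

Section~\ref{se:results} contains the results. They are proved in
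Sections~\ref{se:proof1} and~\ref{se:proof2}. In Section~\ref{se:examples} we
apply them to the three estimators named above.

\section{Consistency and limit laws}\label{se:results}

Let $G_x$ be the distribution function of $h(x,\xi_2,\dots,\xi_m)$. We use the
same letter for a distribution function and its measure. Put
\begin{displaymath}
 g(x)=G_x(\theta)-p,\qquad \zeta=\Var g(\xi_1).
\end{displaymath}
Our basic assumption is the following.
\begin{itemize}
\item[(A)] $F$ has a density $f$ near $\theta$ which is positive and continuous
at $\theta$, and $\zeta>0$.
\end{itemize}
By \cite[Corollary 2.2]{mayer}, (A) implies
$n^{1/2}(\hth_n-\theta)\dto N(0,\sigma^2)$ with $\sigma^2=m^2\zeta/f(\theta)^2$.
Write $h_0=h(\xi_1,\dots,\xi_m)$ and, for $1\le r\le m$,
\begin{displaymath}
 h_r=h(\xi_1,\dots,\xi_r,\xi_{m+1},\dots,\xi_{2m-r}).
\end{displaymath}
Thus $h_r$ shares exactly $r$ arguments with $h_0$.

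\begin{theorem}\label{th:main}
Under {\rm(A)} the following statements are equivalent.
\begin{enumerate}
\item[(i)] $v_n\to\sigma^2$ in probability.
\item[(ii)] $\displaystyle\frac1n\sum_{i=1}^n\Big(n(\hth_{(i)}-\hth_n)
 -\frac{m\,g(\xi_i)}{f(\theta)}\Big)^2\to0$ in probability.
\item[(iii)] $\displaystyle\lim_{\delta\downarrow0}
 \Prob{|h_1-h_0|\le\delta^2\ \big|\ |h_0-\theta|\le\delta}=0$.
\end{enumerate}
If {\rm(iii)} fails, then $\limsup_{n}\Prob{v_n\le\eta}>0$ for every $\eta>0$.
\end{theorem}

We turn to the bias correction. A random variable is non-lattice if it is not
concentrated on any set $a+b\mathbb Z$. For $m\ge2$ consider these conditions.
\begin{itemize}
\item[(B1)] Near $\theta$, $f$ is H\"older continuous with exponent greater than
$1/2$.
\item[(B2)] On a fixed neighborhood of $\theta$, $G_x$ has a jointly measurable
density $\gamma_x(t)$, and $\gamma_{\xi_1}(t)\to\gamma_{\xi_1}(\theta)$ in $L^2$
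as $t\to\theta$.
\item[(B3)] $\Prob{h_2\in I\mid h_0\in I}$ tends to a limit $\kappa$ as both
endpoints of the interval $I$ tend to $\theta$.
\end{itemize}
Put
\begin{displaymath}
 \Delta=\E|g(\xi_1)|-\tfrac12\E|g(\xi_1)-g(\xi_2)|
 =\int\big(\Prob{g(\xi_1)\le u}-\Ind\{u\ge0\}\big)^2du .
\end{displaymath}
This number is positive since $\zeta>0$.

\begin{theorem}\label{th:bias}
Let $m\ge2$, assume {\rm(A)} and {\rm(B1)--(B3)}, and let $g(\xi_1)$ be
non-lattice. Then $v_n\to\sigma^2$ in probability. The variables
$n^{1/2}(\hth_n-\theta)$ and $n^{1/2}(\tth_n-\hth_n)$ converge jointly to
independent centered normal variables with variances
\begin{displaymath}
 \sigma^2\qquad\text{and}\qquad
 \frac{\kappa\,m(m-1)^2\Delta}{2\zeta}\,\sigma^2 .
\end{displaymath}
In particular, Tukey's interval has the nominal limiting coverage if and only if
$\kappa=0$.
\end{theorem}

For $m=2$ we have $h_2=h_0$, so (B3) holds with $\kappa=1$.

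\begin{corollary}\label{co:two}
Let $m=2$, assume {\rm(A)}, {\rm(B1)} and {\rm(B2)}, and let $g(\xi_1)$ be
non-lattice. Then
\begin{displaymath}
 \frac{n^{1/2}(\hth_n-\theta)}{v_n^{1/2}}\dto N(0,1),\qquad
 \frac{n^{1/2}(\tth_n-\theta)}{v_n^{1/2}}\dto N\Big(0,1+\frac\Delta\zeta\Big).
\end{displaymath}
\end{corollary}

It remains to describe what happens when (iii) fails. Let
\begin{displaymath}
 \tau=\Prob{h_1=h_0\mid\xi_1,\dots,\xi_m}=G_{\xi_1}(\{h_0\}),
\end{displaymath}
and let $\pi_t$ be the conditional law of $\tau$ given $h_0=t$. We call $\theta$
\emph{regular}, with tie law $\pi$, if $\pi$ is a probability measure on $[0,1]$
and, as $\delta\downarrow0$,
\begin{itemize}
\item[(R1)] $\int_{\theta-\delta}^{\theta+\delta}
 \big|\int\varphi\,d\pi_t-\int\varphi\,d\pi\big|\,dt=o(\delta)$ for every
 continuous $\varphi$,
\item[(R2)] $\Prob{0<|h_1-h_0|\le\delta^2,\ |h_0-\theta|\le\delta}=o(\delta)$.
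\end{itemize}
Let $(M(s))_{s\in\R}$ have stationary independent increments, $M(0)=0$ and
\begin{equation}\label{eq:levy}
 \log\E e^{iuM(1)}=\int_{[0,1]}\frac{e^{iumx}-1}{x}\,\pi(dx)-iu(m-1),
\end{equation}
where the integrand is $ium$ at $x=0$. Then $\E M(1)=1$, and the proof will show
that $M$ is non-decreasing. Put $T(y)=\inf\{s:M(s)\ge y\}$, and let $\lambda$ be
the law of $mg(\xi_1)$. For fixed $y$ and $M$, let $B(y,M)$ and $V(y,M)$ be the
mean and the variance of
\begin{displaymath}
 a\mapsto\frac{T(y+a)-T(y)}{f(\theta)}
\end{displaymath}
under $\lambda$. Finally, let $(B,V)$ be the value of this pair when $(y,M)$ has
the probability law
\begin{equation}\label{eq:palm}
 \Ind\{0<y\le M(1)\}\,dy\,\mathbf P(dM).
\end{equation}

\begin{theorem}\label{th:ties}
Assume {\rm(A)}, let $\theta$ be regular with tie law $\pi$, and let $g(\xi_1)$
be non-lattice. Then
\begin{displaymath}
 \big(n^{1/2}(\hth_n-\theta),\ \theta-\tth_n,\ v_n\big)\dto(N,B,V),
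\end{displaymath}
where $N\sim N(0,\sigma^2)$ is independent of $(B,V)$. Unless $\pi$ is
concentrated at $0$, both $v_n$ and $\tth_n$ are inconsistent.
\end{theorem}

\begin{remark}\label{re:sufficient}
For $m=1$ we have $h_1=h_0$, so Theorem~\ref{th:main} contains the classical
inconsistency. On the other hand, conditioning on $\xi_1,\dots,\xi_m$ shows that
(iii) holds if $\sup_xG_x(I)\to0$ as both endpoints of $I$ tend to $\theta$.
\end{remark}

\begin{remark}
In an interval on which $f$ is positive and continuous, almost every $\theta$ is
regular with $\pi=\pi_\theta$, whatever the kernel. For (R1), apply Lebesgue's
differentiation theorem for a countable dense set of functions $\varphi$. For
(R2), apply it to the functions
$t\mapsto\Prob{0<|h_1-h_0|\le1/k\mid h_0=t}$, which decrease to $0$ as
$k\to\infty$. At a regular point the limit in (iii) is $\int x\,\pi(dx)$. Hence,
for almost every such $\theta$ with $\zeta>0$, $v_n$ is consistent exactly when
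$\Prob{h_1=h_0\mid h_0=\theta}=0$.
\end{remark}

\begin{remark}
Theorem~\ref{th:main} includes the lattice case. We do not determine the limit
laws in that case.
\end{remark}

\section{Proof of Theorem \ref{th:main}}\label{se:proof1}

Replacing $\delta$ by a constant multiple shows that (iii) is equivalent to
\begin{equation}\label{eq:scale}
 \Prob{|h_1-h_0|\le a\delta^2,\ |h_0-\theta|\le b\delta}=o(\delta)
\end{equation}
for one, and then for every, pair $a,b>0$. The same applies to (R2). We may
therefore replace $h$ by $f(\theta)(h-\theta)$, and we assume $\theta=0$ and
$f(0)=1$ in this and the next section. Constants $C$ do not depend on $n$, and
$n$ is taken large.

Write $\Lambda_n(t)=n(F_n(t)-p)=X_n(t)+R_n(t)$, where
\begin{displaymath}
 X_n(t)=n(F(t)-p)+m\sum_{i=1}^n\big(G_{\xi_i}(t)-F(t)\big).
\end{displaymath}
In the Hoeffding decomposition of a $U$-statistic with kernel $k$, the term of
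order $r$ has variance at most $Cn^{-r}\E k^2$. Consequently
\begin{equation}\label{eq:rem}
 \E R_n(t)^2\le C,\qquad \E\big(R_n(t)-R_n(t')\big)^2\le C|F(t)-F(t')| .
\end{equation}
Put $t_z=zn^{-1/2}$ and
\begin{displaymath}
 M_{n,z}(s)=\Lambda_n(t_z+s/n)-\Lambda_n(t_z).
\end{displaymath}
If $I_z$ is the interval between $t_z$ and $t_z+s/n$, then, uniformly for bounded
$z$ and $s$,
\begin{equation}\label{eq:varM}
 \E\big(M_{n,z}(s)-s\big)^2\le m^2n\,\E G_{\xi_1}(I_z)^2+o(1)=O(1).
\end{equation}

Note that $G_{\xi_1}(t)\to G_{\xi_1}(0)$ in $L^2$ as $t\to0$. We use the
Berry-Esseen theorem in the following form \cite[Theorem 3.1]{chenshao}. If a
kernel has values in $[0,1]$ and its first projection has variance
$\zeta'\ge\zeta/2$, then its $U$-statistic is within Kolmogorov distance
$Cn^{-1/2}$ of the normal law with the same mean and variance $m^2\zeta'/n$. Here
$C$ depends only on $m$ and $\zeta$.

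We say that a random vector \emph{has degree $m$} if it is a sum of terms each
depending on at most $m$ observations.

\begin{lemma}\label{le:local}
Let $Z\in\R^k$ have degree $m$, and let $\|\cdot\|$ be a seminorm. For $t$ near
$0$, $a\in\R$ and $L\ge1$,
\begin{align}
 \E\big[\|Z\|^2;\ a\le X_n(t)\le a+1\big]&\le Cn^{-1/2}\,\E\|Z\|^2,
   \label{eq:loc1}\\
 \Prob{L\le|X_n(t)|\le\|Z\|}&\le Cn^{-1/2}L^{-1}\E\|Z\|^2,\label{eq:loc2}
\end{align}
where $C$ depends only on $m$ and $\zeta$.
\end{lemma}

\begin{proof}
Divide the sample into $m+1$ blocks of nearly equal size, and let $\E_j$
integrate out block $j$. Every term of $Z$ misses a block, so
$\prod_j(1-\E_j)Z=0$. Hence $Z$ is a signed sum of $2^{m+1}-1$ conditional
expectations $Z'$ of $Z$, each of which does not involve some block. Given the
observations outside that block, $X_n(t)$ lies in $[a,a+1]$ with probability at
most $Cn^{-1/2}$, by the classical Berry-Esseen theorem. As
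$\E\|Z'\|^2\le\E\|Z\|^2$, this proves (\ref{eq:loc1}). For (\ref{eq:loc2}), apply
Markov's inequality on each event $L+j\le|X_n(t)|<L+j+1$ and sum over $j\ge0$.
\end{proof}

To pass from fixed points to $\hth_n$ we use the idea of the Palm inversion
formula for point processes. Let $U$ be uniform on $(0,1)$ and independent of the
sample, and put
\begin{displaymath}
 t^*=\hth_n-U/n,\qquad z^*=n^{1/2}t^*,\qquad y^*=-\Lambda_n(t^*).
\end{displaymath}
The sequence $z^*$ is tight. For every non-negative function $\Psi$ of $z$ and
the sample,
\begin{equation}\label{eq:anchor}
 \E\Psi(z^*)=\int n^{1/2}\,\E\big[\Psi(z);\ A_n(z)\big]\,dz,
\end{equation}
where
\begin{displaymath}
 A_n(z)=\{t_z<\hth_n\le t_z+1/n\}=\{0<-\Lambda_n(t_z)\le M_{n,z}(1)\}.
\end{displaymath}
On $A_n(z)$ we have $|X_n(t_z)|\le|R_n(t_z)|+M_{n,z}(1)$, and the right side has
bounded second moment. Split (\ref{eq:anchor}) according to whether
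$|X_n(t_z)|\ge L$ and apply Lemma~\ref{le:local}. For vectors $Z_{n,z}$ of degree
$m$ this gives
\begin{equation}\label{eq:transfer}
 \Prob{\|Z_{n,z^*}\|>\eta}\le\Prob{|z^*|>K}+\frac{CK}{L}
 +\frac{CL}{\eta^2}\int_{-K}^K\E\|Z_{n,z}\|^2dz .
\end{equation}
Thus a vector which is small in mean square for most fixed $z$ is small in
probability at $z^*$.

Next we locate the $\hth_{(i)}$. Let $\hat G_i$ and $F_{n,i}$ be the empirical
distribution functions of those values (\ref{eq:values}) which do, respectively
do not, involve $\xi_i$. Then
\begin{equation}\label{eq:delete}
 (n-m)(F_{n,i}-p)=\Lambda_n-m(\hat G_i-p),\qquad
 \frac1n\sum_{i=1}^n\hat G_i=F_n .
\end{equation}
With $q_n(a)=\inf\{t:\Lambda_n(t)\ge a\}$ we have $\hth_n=q_n(0)$ and
\begin{equation}\label{eq:range}
 q_n(-m)\le\hth_{(i)}\le q_n(m).
\end{equation}
By Chebyshev's inequality, both bounds lie in $(-n^{-1/4},n^{-1/4})$ with
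probability tending to one. On this event (\ref{eq:delete}) yields
\begin{equation}\label{eq:sandwich}
 q_n(a_i^-)\le\hth_{(i)}\le q_n(a_i^+),\qquad
 a_i^\pm=m\big(\hat G_i(\pm n^{-1/4})-p\big).
\end{equation}
Given $\xi_i$, the variable $\hat G_i(t)$ has mean $G_{\xi_i}(t)$ and variance
$O(1/n)$. Therefore
\begin{equation}\label{eq:ai}
 |a_i^\pm|\le m,\qquad \E\big(a_i^\pm-mg(\xi_i)\big)^2\to0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
(ii) implies (i), because $v_n$ is $(n-1)/n$ times the empirical variance of the
numbers $n(\hth_{(i)}-\hth_n)$.

Assume (iii) and fix $s$. Since
$\E G_{\xi_1}(I_z)^2=\Prob{h_0\in I_z,\,h_1\in I_z}$, Fubini's theorem gives
\begin{displaymath}
 \int_{-K}^Kn\,\E G_{\xi_1}(I_z)^2dz\le
 |s|n^{1/2}\,\Prob{|h_1-h_0|\le\frac{|s|}n,\ |h_0|\le\frac{K+1}{n^{1/2}}},
\end{displaymath}
which tends to $0$ by (\ref{eq:scale}). By (\ref{eq:varM}) and
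(\ref{eq:transfer}), $M_{n,z^*}(s)\to s$ in probability. By monotonicity the
convergence is uniform on compact sets. Now
$\Lambda_n(\hth_n+s/n)=M_{n,z^*}(U+s)-y^*$ changes sign at $s=0$. It follows that
\begin{equation}\label{eq:linear}
 y^*-U\to0,\qquad\sup_{|a|\le m}\big|n(q_n(a)-\hth_n)-a\big|\to0
\end{equation}
in probability. Together with (\ref{eq:sandwich}) and (\ref{eq:ai}) this
proves (ii).

Finally suppose that (iii) fails, and fix $\eta\in(0,1)$. We show that a few
observations can produce a steep rise of $F_n$ which traps all the $\hth_{(i)}$.
For some $c>0$ and all $n$ in an infinite set, to which we now restrict $n$,
\begin{displaymath}
 \Prob{|h_1-h_0|\le1/n,\ |h_0|\le n^{-1/2}}\ge cn^{-1/2}.
\end{displaymath}
Let $u_j=j\eta/n$, and consider the intervals $J_j=(u_j,u_{j+1}]$ contained in
$[-2n^{-1/2},2n^{-1/2}]$. The last probability is at most
\begin{displaymath}
 \sum_{|j-k|\le1/\eta+1}\E\big[G_{\xi_1}(J_j)G_{\xi_1}(J_k)\big]
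 \le(2/\eta+3)\sum_j\E G_{\xi_1}(J_j)^2 .
\end{displaymath}
There are $O(n^{1/2})$ terms on the right, each at most $F(J_j)\le2/n$. So for
some $\beta>0$, at least $\beta n^{1/2}$ of them are at least $4\beta/n$. Fix
such a $j$ and put $S_j=\{x:G_x(J_j)\ge\beta\}$. From
$\E G_{\xi_1}(J_j)^2\le\beta F(J_j)+\Prob{\xi_1\in S_j}$ and Markov's inequality,
\begin{displaymath}
 2\beta/n\le\Prob{\xi_1\in S_j}\le2/(\beta n).
\end{displaymath}
Hence, for each fixed integer $L$, exactly $L$ observations fall into $S_j$ with
probability at least $c_L>0$.

Condition on this event and on the indices and values $x_1,\dots,x_L$ of these
observations. The others are i.i.d.\ with a law at total variation distance
$O(1/n)$ from that of $\xi_1$. Let $F^\circ$ be the empirical distribution
function of the kernel values formed from them alone. Then $F^\circ(u_j)$ is a
$U$-statistic whose mean is within $3n^{-1/2}$ of $p$ and whose first projection
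has variance $\zeta+o(1)$. By the Berry-Esseen theorem there is a constant $D$,
not depending on $L$, such that
\begin{displaymath}
 \Lambda^\circ=(n-L)\big(F^\circ(u_j)-p\big)
\end{displaymath}
falls into any given interval of length $D$ in $[-n^{1/2},n^{1/2}]$ with
probability at least $2n^{-1/2}$.

The $m$-subsets containing $x_l$ and no other point of $S_j$ form a fraction
$m/n+O(n^{-2})$ of all subsets. Their empirical distribution function at $t$ has
mean $G_{x_l}(t)+O(1/n)$ and variance $O(1/n)$. Subsets with several points of
$S_j$ form a fraction $O(n^{-2})$. Put $b=m\sum_l(G_{x_l}(u_j)-p)$ and require
\begin{displaymath}
 -m-2-D\le\Lambda^\circ+b\le-m-2 .
\end{displaymath}
By Chebyshev's inequality, outside an event of probability $O(1/n)$ this implies
\begin{displaymath}
 -m-3-D\le\Lambda_n(u_j)\le-m-1,\qquad
 \Lambda_n(u_{j+1})-\Lambda_n(u_j)\ge mL\beta-1 .
\end{displaymath}
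Choose $L$ with $mL\beta\ge2m+D+4$. Removing the conditioning, we obtain
\begin{displaymath}
 \Prob{\Lambda_n(u_j)<-m,\ \Lambda_n(u_{j+1})\ge m}\ge c_Ln^{-1/2},
\end{displaymath}
uniformly in the chosen $j$. On this event all $\hth_{(i)}$ lie in $J_j$ by
(\ref{eq:range}), so $v_n\le\eta^2\le\eta$. These events are disjoint for
different $j$. Thus $\Prob{v_n\le\eta}\ge\beta c_L$ for infinitely many $n$. This
proves the last assertion and shows that (i) implies (iii).
\end{proof}

\section{Proofs of Theorems \ref{th:bias} and \ref{th:ties}}\label{se:proof2}

Both proofs rest on the following lemma, which carries limit laws from fixed $z$
to $z^*$. For $0<\eps<1/2$ put
$S_{n,\eps}=n^{-1/2}\sum_{i\le(1-\eps)n}g(\xi_i)$, and let $\phi_s$ be the
$N(0,s^2)$ density.

\begin{lemma}\label{le:palm}
Let $g(\xi_1)$ be non-lattice. Let $W_{n,z}\in\R^k$ be symmetric statistics of
degree $m$ with first coordinate $M_{n,z}(1)$, and let $W$ be a random vector
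whose first coordinate $W^1$ has mean $1$. Suppose that, for almost every $z$,
$\E|W_{n,z}|^2$ is bounded and $W_{n,z}\dto W$, asymptotically independently of
each $S_{n,\eps}$. Then $(z^*,y^*,W_{n,z^*})$ converges in distribution to the law
\begin{equation}\label{eq:limitlaw}
 \phi_\sigma(z)\,dz\ \Ind\{0<y\le w^1\}\,dy\ \Prob{W\in dw}.
\end{equation}
\end{lemma}

\begin{proof}
Fix such a $z$ and write $X=X_n(t_z)$, $R=R_n(t_z)$, $W_n=W_{n,z}$. Let $H(y,w)$
be Lipschitz with compact support, and put $\bar H(w)=\int H(y,w)\,dy$. We claim
that
\begin{equation}\label{eq:llt}
 n^{1/2}\,\E H(X+R,W_n)\to\phi_\sigma(z)\,\E\bar H(W).
\end{equation}

Let a prime denote conditional expectation given the $\xi_i$ with
$i\le(1-\eps)n$. By symmetry, the Hoeffding components which involve one of the
other observations carry a fraction $O(\eps)$ of the variance. Hence
\begin{displaymath}
 \E(R-R')^2+\E|W_n-W_n'|^2\le C\eps .
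\end{displaymath}
Replace $(R,W_n)$ by $(R',W_n')$ on the left of (\ref{eq:llt}). On $\{|X|\le L\}$
the error is at most $CL\eps^{1/2}$, by (\ref{eq:loc1}) and the Cauchy-Schwarz
inequality. On $\{|X|>L\}$, with $L$ large, both integrands vanish unless
$|X|\le2|R|+2|R'|$. There the error is at most $C/L$ by (\ref{eq:loc2}). The total
error is thus $O(\eps^{1/4})$.

The variable $X-X'$ is a sum of about $\eps n$ bounded, centered i.i.d.\ terms
whose law tends to $\lambda$. Stone's local limit theorem \cite{stone} gives,
uniformly in $a$ and $w$,
\begin{displaymath}
 n^{1/2}\,\E H(a+X-X',w)=\phi_{\sigma\sqrt\eps}(an^{-1/2})\,\bar H(w)+o(1).
\end{displaymath}
Its Fourier proof applies unchanged to this triangular array. Indeed, the
characteristic functions of the terms have a uniform second order expansion at
$0$. They also converge locally uniformly to that of $\lambda$, so their moduli
stay away from $1$ on compact sets not containing $0$. Uniformity in $w$ holds
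because the functions $H(\cdot,w)$ are equicontinuous, with supports in a common
compact set.

We take $a=X'+R'=n^{1/2}(z+mS_{n,\eps}+o_P(1))$ and $w=W_n'$. The left side of
(\ref{eq:llt}) becomes
\begin{displaymath}
 \E\big[\phi_{\sigma\sqrt\eps}(z+mS_{n,\eps})\,\bar H(W_n')\big]
 +O(\eps^{1/4})+o(1).
\end{displaymath}
The first factor has $L^2$ norm $O(\eps^{-1/4})$ for large $n$. So $W_n'$ may be
changed back to $W_n$ with another error $O(\eps^{1/4})$. By asymptotic
independence, the expectation then tends to $\phi_\sigma(z)\E\bar H(W)$. Letting
$\eps\to0$ proves (\ref{eq:llt}).

By (\ref{eq:anchor}), (\ref{eq:llt}) and Fatou's lemma, the lower limit of the
probability that $(z^*,y^*,W_{n,z^*})$ lies in an open set is at least the measure
(\ref{eq:limitlaw}) of that set. As (\ref{eq:limitlaw}) is a probability measure,
the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bias}]
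By (B2), intervals $I$ near $0$ satisfy
\begin{equation}\label{eq:GI}
 \E G_{\xi_1}(I)^2\le C|I|^2 .
\end{equation}
Covering $[-\delta,\delta]$ by intervals of length $\delta^2$ gives
(\ref{eq:scale}). So Theorem~\ref{th:main}(i), (ii) and (\ref{eq:linear}) hold.
Put
\begin{align*}
 f_{n,z}&=f(t_z)+\frac mn\sum_{i=1}^n
   \big(\gamma_{\xi_i}(0)-\E\gamma_{\xi_1}(0)\big),\\
 Z_{n,z}(s)&=n^{1/2}\big(M_{n,z}(s)-sf_{n,z}\big).
\end{align*}
Note that $f_{n,z^*}\to1$ in probability.

\emph{Step 1: fixed $z$.} Let $Z^0+Z^1+Z^2+Z^3$ be the Hoeffding decomposition of
$Z_{n,z}$, where $Z^3$ collects all orders from three on. The following estimates
are uniform for bounded $z$, $s$ and $s'$. By (B1), $Z^0(s)\to0$. By (B2),
\begin{equation}\label{eq:Z1}
 \E\big(Z^1(s)-Z^1(s')\big)^2=o(1)(s-s')^2 .
\end{equation}
The variance bound for Hoeffding components gives $\E Z^3(s)^2=O(1/n)$.

For $d=s-s'>0$ let $I=t_z+(s'/n,s/n]$ and
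\begin{displaymath}
 G_{x,y}(I)=\Prob{h(x,y,\xi_3,\dots,\xi_m)\in I}.
\end{displaymath}
Put $k(x,y)=G_{x,y}(I)-G_x(I)-G_y(I)+F(I)$ and $k_{ij}=k(\xi_i,\xi_j)$. Then
\begin{displaymath}
 Z^2(s)-Z^2(s')=n^{3/2}\binom m2\binom n2^{-1}\sum_{i<j}k_{ij}.
\end{displaymath}
By (B3) and (\ref{eq:GI}), $n\E k_{12}^2\to\kappa d$. So this increment has
limiting variance $\nu d$, where $\nu=\kappa m^2(m-1)^2/2$. In the expansion of its
fourth power, every product in which some index occurs only once has mean zero.
Since $|\E k_{12}^2k_{13}k_{23}|\le\E k_{12}^2k_{13}^2$, its fourth cumulant is at
most
\begin{equation}\label{eq:cumulant}
 C\big(\E k_{12}^4+n\,\E k_{12}^2k_{13}^2
 +n^2\|k\|_{\rm op}^2\,\E k_{12}^2\big)
\end{equation}
in absolute value. Here $\|k\|_{\rm op}$ is the norm of the integral operator
with kernel $k$, and the last term bounds the four-cycles.

We have $\E k_{12}^4\le4\E k_{12}^2\le Cd/n$. Also
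$\E k(x,\xi_2)^2\le C(G_x(I)+F(I))$, so $\E k_{12}^2k_{13}^2\le Cd^2/n^2$ by
(\ref{eq:GI}). With $\|k\|^2_{\rm op}\le\E k_{12}^2$ it follows that
\begin{equation}\label{eq:fourth}
 \E\big(Z^2(s)-Z^2(s')\big)^4\le C(d^2+d/n).
\end{equation}
For a better bound on the norm, split $G_{x,y}(I)$ according to whether both
$G_x(I)$ and $G_y(I)$ are at most $n^{-2/3}$. The part where they are has norm at
most $n^{-2/3}$ by Schur's test. The other part has squared Hilbert-Schmidt norm
at most
\begin{displaymath}
 2\,\E\big[G_{\xi_1}(I);\ G_{\xi_1}(I)>n^{-2/3}\big]\le Cn^{-4/3}.
\end{displaymath}
Centering does not increase the norm, so $\|k\|_{\rm op}^2\le Cn^{-4/3}$. Thus
(\ref{eq:cumulant}) tends to $0$. The same holds for every fixed linear
combination of increments.

We now use de Jong's theorem \cite{dejong} in the bivariate form of D\"obler and
Peccati \cite{doebler}. It states that completely degenerate $U$-statistics of
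two different orders, not necessarily symmetric, converge jointly to independent
normal variables under three conditions: their variances converge, their fourth
cumulants tend to $0$, and the terms involving any single observation have
uniformly vanishing variance. By the Cram\'er-Wold device, the finite-dimensional
distributions of $Z_{n,z}$ converge to those of a two-sided Brownian motion $Z$
with $\Var Z(1)=\nu$, independently of $S_{n,\eps}$.

\emph{Step 2: the random point $z^*$.} Fix $K'$, and let $\omega_d$ be the largest
absolute increment between points of the grid $n^{-3/4}\mathbb Z\cap[-K',K']$ at
distance at most $d$. This is a seminorm. Dyadic chaining and (\ref{eq:fourth})
give $\E\omega_d(Z^2)^4\le Cd$. By (\ref{eq:Z1}) and the triangle inequality, the
variation of $Z^1$ over the grid tends to $0$ in $L^2$. Summing over the grid gives
$\E\omega_d(Z^3)^2=O(n^{-1/4})$. Hence, uniformly for bounded $z$,
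\begin{displaymath}
 \E\,\omega_d(Z_{n,z})^2\le Cd^{1/2}+o(1).
\end{displaymath}
By (\ref{eq:transfer}), $Z_{n,z^*}$ is asymptotically equicontinuous on the grid.
Since $M_{n,z^*}$ is monotone, the points between grid points add only
$O_P(n^{-1/4})$ to its oscillation.

Apply Lemma~\ref{le:palm} to $(M_{n,z}(1),Z_{n,z}(s_1),\dots,Z_{n,z}(s_l))$, for
which $W^1=1$, and recall that $y^*-U\to0$. We obtain
\begin{equation}\label{eq:joint}
 (z^*,U,Z_{n,z^*})\dto(N,U,Z)
\end{equation}
with respect to locally uniform convergence, where $N\sim N(0,\sigma^2)$, $U$ and
$Z$ are independent.

\emph{Step 3: the bias correction.} By (B2), almost surely two $m$-subsets with
the same kernel value near $0$ share at least two indices. So the jumps of $F_n$
and $F_{n,i}$ near $0$ are $O(n^{-2})$. With probability tending to one we
therefore have $\Lambda_n(\hth_n)=O(1/n)$ and, by (\ref{eq:delete}),
\begin{displaymath}
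 \Lambda_n(\hth_{(i)})=m\big(\hat G_i(\hth_{(i)})-p\big)+O(1/n)
\end{displaymath}
uniformly in $i$. By (\ref{eq:delete}) and (\ref{eq:range}), the mean of the
$\hat G_i(\hth_{(i)})$ lies between $F_n(q_n(-m))$ and $F_n(q_n(m))$, and both are
$p+O(1/n)$. Consequently
\begin{displaymath}
 \frac1n\sum_{i=1}^n\big(\Lambda_n(\hth_{(i)})-\Lambda_n(\hth_n)\big)=O_P(1/n).
\end{displaymath}
Write $s_i=n(\hth_{(i)}-\hth_n)$, with mean $\bar s$. By the definition of
$Z_{n,z}$, the last relation reads
\begin{displaymath}
 n^{1/2}\bar s\,f_{n,z^*}
 +\frac1n\sum_{i=1}^n\big(Z_{n,z^*}(U+s_i)-Z_{n,z^*}(U)\big)=O_P(n^{-1/2}).
\end{displaymath}
We have $\max_i|s_i|\le m+o_P(1)$, and the empirical law of the $s_i$ tends to
$\lambda$ by Theorem~\ref{th:main}(ii). Since $\tth_n-\hth_n=-(1-1/n)\bar s$,
(\ref{eq:joint}) gives
\begin{displaymath}
 \big(n^{1/2}\hth_n,\ n^{1/2}(\tth_n-\hth_n)\big)\dto
 \Big(N,\ \int\big(Z(U+a)-Z(U)\big)\lambda(da)\Big).
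\end{displaymath}
The process $Z(U+\cdot)-Z(U)$ is a copy of $Z$, independent of $N$. The integral
is thus centered normal with variance
\begin{displaymath}
 \frac\nu2\iint\big(|a|+|a'|-|a-a'|\big)\lambda(da)\lambda(da')=\nu m\Delta .
\end{displaymath}
As $\sigma^2=m^2\zeta$, this is the stated value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ties}]
Let $I=t_z+(a/n,b/n]$ and let $\varphi$ be Lipschitz on $[0,1]$. Then
\begin{displaymath}
 n\,\E\big[G_{\xi_1}(I)\,\varphi(G_{\xi_1}(I))\big]
 =n\,\E\big[\varphi(G_{\xi_1}(I));\ h_0\in I\big].
\end{displaymath}
Replacing $G_{\xi_1}(I)$ by $\tau$ on the right causes an error of at most
\begin{equation}\label{eq:near}
 Cn\,\Prob{h_0\in I,\ 0<|h_1-h_0|\le C/n}.
\end{equation}
By Fubini's theorem and (R2), this tends to $0$ in $L^1([-K,K],dz)$. In the same
sense, (R1) gives
$n\E[\varphi(\tau);h_0\in I]\to(b-a)\int\varphi\,d\pi$. For disjoint intervals
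$I,I'$ of this form, $n\E[G_{\xi_1}(I)G_{\xi_1}(I')]$ is also bounded by
(\ref{eq:near}). Hence every subsequence has a further subsequence along which,
for almost every $z$,
\begin{align*}
 n\,\E\big[G_{\xi_1}(I)\,\varphi(G_{\xi_1}(I))\big]&\to(b-a)\int\varphi\,d\pi,\\
 n\,\E\big[G_{\xi_1}(I)\,G_{\xi_1}(I')\big]&\to0,
\end{align*}
simultaneously for all continuous $\varphi$ and all rational $a,b$. It suffices to
work along such a subsequence.

Taking $\varphi(x)=(e^{iux}-1)/x$, we find for disjoint
$I_l=t_z+(a_l/n,b_l/n]$ that
\begin{displaymath}
 n\,\E\Big[\exp\Big(i\sum_lu_lG_{\xi_1}(I_l)\Big)-1\Big]
 \to\sum_l(b_l-a_l)\int\frac{e^{iu_lx}-1}x\,\pi(dx).
\end{displaymath}
In the joint characteristic function with $S_{n,\eps}$, the mixed terms contribute
$O(n^{1/2}\sum_lF(I_l))=o(1)$ to the exponent. The increments of $R_n$ are
negligible by (\ref{eq:rem}). So the finite-dimensional distributions of
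$M_{n,z}$ at rational times converge to those of the process $M$ in
(\ref{eq:levy}), independently of $S_{n,\eps}$. In particular $M$ is
non-decreasing. By Lemma~\ref{le:palm},
\begin{displaymath}
 \big(z^*,\,y^*,\,(M_{n,z^*}(s))_{s\in\mathbb Q}\big)\dto
 \big(N,\,y,\,(M(s))_{s\in\mathbb Q}\big),
\end{displaymath}
where $(y,M)$ has the law (\ref{eq:palm}) and is independent of $N$.

Let $T_n(u)=\inf\{s:M_{n,z^*}(s)\ge u\}$, so that
\begin{displaymath}
 n\big(q_n(a)-\hth_n\big)=T_n(y^*+a)-T_n(y^*).
\end{displaymath}
By Skorokhod's representation we may assume that the above convergence holds
almost surely, together with that of the empirical laws of the $a_i^\pm$ to
$\lambda$. Then $T_n(u_n)\to T(u)$ whenever $u_n\to u$ and $T$ is continuous at
$u$. The function $T$ has countably many discontinuities, and $y$ has a density
given $M$. So almost surely $T$ is continuous at $y$, and at $y+a$ for
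$\lambda$-almost every $a$. By (\ref{eq:range}) and (\ref{eq:sandwich}), the
numbers $n(\hth_{(i)}-\hth_n)$ stay bounded, and their empirical law converges to
the law of $T(y+a)-T(y)$ under $\lambda$. Its mean and variance converge to $B$
and $V$, which proves the limit law.

Suppose that $\pi$ is not concentrated at $0$. Then (iii) fails, so $v_n$ is
inconsistent. If $B=0$ almost surely, then stationarity of the increments of $M$
gives $\int T(y+a)\lambda(da)=T(y)$ for almost all $y\in\R$, almost surely. The
function $T$ grows at most linearly, and the characteristic function of $\lambda$
is smooth and equals $1$ only at $0$. So the Fourier transform of $T$ is supported
at $0$, and $T$ is almost everywhere a polynomial. This is impossible, since $T$
is unbounded and is constant on each interval that $M$ jumps over. Hence $\tth_n$
is inconsistent.
\end{proof}

\section{Examples}\label{se:examples}

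\subsection{The Hodges-Lehmann estimator of location}

Let $p=1/2$ and $h=(x_1+\dots+x_m)/m$ with $m\ge2$. For $m=2$ this gives the
Hodges-Lehmann estimator without the diagonal terms, as in \cite{mayer}. By
Remark~\ref{re:sufficient}, $v_n$ is consistent for every continuous distribution
of $\xi_1$ for which (A) holds. Symmetry is not needed for this.

Now let $\xi_1$ have a symmetric Lipschitz density. Then $\gamma_x(t)$ is bounded
and Lipschitz in $t$, uniformly in $x$, so (B1) and (B2) hold. For $m=2$ we have
$f(\theta)>0$, and $g(\xi_1)$ is uniform on $(-1/2,1/2)$. Thus
\begin{displaymath}
 \zeta=\frac1{12},\qquad\Delta=\frac14-\frac16=\frac1{12},
\end{displaymath}
and Theorem~\ref{th:bias} gives
\begin{displaymath}
 n^{1/2}(\tth_n-\theta)\dto N(0,2\sigma^2).
\end{displaymath}
Tukey's $95\%$ interval has limiting coverage
$2\Phi(1.96/\sqrt2)-1\approx0.834$ for every such density. The interval of the
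same length centered at $\hth_n$ has limiting coverage $0.95$.

For $m\ge3$, assume also that the density is positive at its center. Then
$f(\theta)>0$, and $g$ is continuous and strictly monotone near the center, so
$g(\xi_1)$ is non-lattice. Since $G_{x,y}(I)\le C|I|$, we have $\kappa=0$, and
Tukey's interval is asymptotically correct.

\subsection{The Theil-Sen estimator of slope}

Let $\xi=(X,\alpha+\theta X+e)$, where $X$ has a continuous distribution with
finite variance, and $e$ is independent of $X$ with a Lipschitz density $w$. Let
$h$ be the slope of the line through two points, and let $p=1/2$. For a point with
abscissa $x$ and error $e$, the conditional density of $h$ at $\theta+t$ is
\begin{displaymath}
 \E\big[\,|X-x|\,w(e+t(X-x))\big].
\end{displaymath}
This yields (B1), (B2) and $f(\theta)>0$. Moreover $g(\xi_1)=-U_1U_2/2$ with
$U_1,U_2$ independent and uniform on $(-1,1)$. Hence $\zeta=1/36$ and
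\begin{displaymath}
 \Delta=\frac14\int_0^1(1-u+u\log u)^2du=\frac7{216}.
\end{displaymath}
By Corollary~\ref{co:two}, the bias correction multiplies the asymptotic variance
by $13/6$.

\subsection{Median interpoint distance}

Let $h(x,y)=\|x-y\|$ for any norm on $\R^d$, let $p=1/2$, and let $\xi_1$ have
density $w$. Polar coordinates provide a finite measure $\mu$ on the unit sphere
such that
\begin{displaymath}
 \gamma_x(t)=t^{d-1}\int w(x+tu)\,\mu(du).
\end{displaymath}
If $w$ is bounded and (A) holds, $v_n$ is consistent by
Remark~\ref{re:sufficient}. If $w$ is Lipschitz and everywhere positive, then
(B1) and (B2) hold and $f(\theta)>0$. Also $g$ is continuous, has mean zero and
tends to $-1/2$ at infinity. So $g(\xi_1)$ is non-lattice, and
Corollary~\ref{co:two} applies.

A small change of the kernel produces ties. Let $\xi_1$ be uniform on $(0,1)$, and
let $h(x,y)=\min\{|x-y|,x,y\}$ be the smallest distance among the points $0,x,y$.
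Then $F(t)=1-(1-2t)^2$ on $[0,1/2]$, so the median satisfies $1-2\theta=2^{-1/2}$.
For $x<1/2$, the law $G_x$ has an atom of mass $1-2x$ at $x$. Apart from this
atom, $G_x$ has a density bounded by $3$. Hence $\theta$ is regular, and $\pi$
gives mass $3/4$ to $0$ and mass $1/4$ to $2^{-1/2}$. The function $g$ is strictly
increasing on $(\theta,2\theta)$, so $g(\xi_1)$ is non-lattice.
Theorem~\ref{th:ties} applies with
\begin{displaymath}
 M(s)=s/2+\sqrt2\,\Pi(s),
\end{displaymath}
where $\Pi$ is a Poisson process of rate $2^{-3/2}$. Although $\hth_n$ is
asymptotically normal, neither $v_n$ nor $\tth_n$ is consistent.

\end{document}
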